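# Exact infinity norm of the inverse of real, sign-symmetric, tridiagonal near Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonsingular real tridiagonal matrices that are Toeplitz apart from the first and last diagonal entries, and whose sub- and superdiagonal are nonzero and of the same sign. For symmetric matrices with equal corners and a diagonally dominant Toeplitz part, Kurmanbek, Erlangga and Amanbek gave upper bounds for the infinity norm of the inverse. We determine this norm exactly, for any two real corner entries and without assuming symmetry. When the Toeplitz part is diagonally dominant, the norm is attained in the first row, the last row, or one explicitly located interior row, and we evaluate all three in closed form. The formula shows that the earlier bound can be too large by a factor exponential in the matrix size.

Without diagonal dominance, we obtain an exact formula whose length is governed by the number of sign changes in the first and last columns of the inverse. For symmetric matrices in this regime, we also give two-sided bounds and the exact asymptotic constants.

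## 1 Introduction

A difference scheme with constant coefficients produces a Toeplitz matrix, except in the rows that carry the boundary conditions. Such near Toeplitz matrices also occur in spline interpolation and autoregressive models [7]. Stability and convergence estimates for these problems depend on a norm of the inverse.

For example, take
$$-w''+sw'+kw=\mathcal F(w),\qquad x\in(0,1),\quad s\ge0,$$
with homogeneous Robin conditions. On a grid of step $h$, upwind differencing gives
$$-\rho w_{i-1}+bw_i-w_{i+1}=h^2\mathcal F(w_i),\qquad \rho=1+sh,\quad b=1+\rho+kh^2 .$$
Eliminating $w_0$ and $w_{n+1}$ leaves a system $A\boldsymbol w=h^2\mathcal F(\boldsymbol w)$ with the $n\times n$ matrix
$$
A=\begin{bmatrix}a&-1&&&\\-\rho&b&-1&&\\&\ddots&\ddots&\ddots&\\&&-\rho&b&-1\\&&&-\rho&c\end{bmatrix}.\tag{1.1}
$$
If $\mathcal F$ has Lipschitz constant $L_c$, the fixed-point map $\boldsymbol w\mapsto h^2A^{-1}\mathcal F(\boldsymbol w)$ is a contraction when $h^2L_c\|A^{-1}\|_\infty<1$. Any overestimate of the norm reduces the admissible range of $L_c$ by the same factor.

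The entries of $A^{-1}$ are well known [2, 8, 9]. The norm of the inverse of a given tridiagonal matrix can be computed in $O(n)$ operations [1, 4], although these algorithms do not provide a closed form. The closest work concerns the case $\rho=1$, $a=c=\tilde b$, in which we write $\widetilde T_n$ for $A$. Tan [7] found the signed rowsums of $\widetilde T_n^{-1}$. Kurmanbek, Erlangga and Amanbek bounded $\|\widetilde T_n^{-1}\|_\infty$ for $|b|>2$ in [5] and for $|b|=2$ in [6].

For $b>2$ and $\tilde b\ge1$ the inverse is positive, so the signed rowsums already determine its norm. The difficult range is $\tilde b<1$. There the bound of [5] is loose, and its authors suggest following the sign changes of the entries to improve it. For $b=2$, some branches of the bound in [6] are attained, and for $\tilde b\le0$ that paper reduces the problem to the first and middle rows. Neither paper treats unequal corners or $|b|<2$.

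In this paper, $n\ge3$, the entries $a,b,c$ are arbitrary real numbers, $\rho>0$, and $A$ is nonsingular. Up to a scalar factor, this covers every matrix described in the abstract. Write
$$S_i=\sum_{j=1}^n|(A^{-1})_{ij}|$$
for the absolute rowsums. Our main result (Theorems 3.2 and 4.1) is that, for $|b|\ge1+\rho$,
$$\|A^{-1}\|_\infty=\max\{S_1,\,S_n,\,S_m\}.$$
The index $m$ and the three sums are given in closed form, and the third term is needed only under stated conditions. The main step is to show that the sequence $S_i$ has at most one interior peak, whatever the corners are. Interchanging $a$ and $c$ in our formulas gives $\|A^{-1}\|_1$.

Section 2 collects the preliminary results. Sections 3, 4 and 5 treat $b>1+\rho$, $b=1+\rho$ and $0\le b<1+\rho$, respectively. Section 6 transfers the results to $b<0$, and Section 7 compares them with the earlier bounds.

## 2 Preliminary results

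Let $r_1,r_2$ be the roots of $r^2-br+\rho$, with $r_1\ge r_2$ when they are real. Put
$$\delta=b-1-\rho,\qquad \nabla y_j=\rho^{-j}(y_{j+1}-y_j).$$
The recurrence $y_{j+1}=by_j-\rho y_{j-1}$, $j\in\mathbb Z$, is equivalent to
$$\nabla y_j-\nabla y_{j-1}=\delta\rho^{-j}y_j.\tag{2.1}$$
Hence every solution satisfies
$$\delta\sum_{j=k}^{l}\rho^{-j}y_j=\nabla y_l-\nabla y_{k-1}.\tag{2.2}$$

Let $\phi$ and $\psi$ be the solutions with
$$\phi_1=1,\quad\phi_2=a,\qquad\psi_n=1,\quad\psi_{n-1}=c/\rho .$$
If $r_1\ne r_2$, then
$$\phi_j=\phi_j(a)=\frac{(a-r_2)r_1^{j-1}+(r_1-a)r_2^{j-1}}{r_1-r_2}.\tag{2.3}$$
If $r_1=r_2=1$, then $\phi_j=1+(j-1)(a-1)$. In all cases $\psi_{n+1-j}=\rho^{1-j}\phi_j(c)$.

By the recurrence, the quantity
$$D=\psi_j\nabla\phi_j-\phi_j\nabla\psi_j=\rho^{-j}(\phi_{j+1}\psi_j-\phi_j\psi_{j+1})$$
does not depend on $j$. Taking $j=1$ and $j=n-1$ gives
$$D=\rho^{-1}(a\psi_1-\psi_2)=\rho^{-n}(c\phi_n-\rho\phi_{n-1}).\tag{2.4}$$
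The next lemma is the classical formula for a tridiagonal inverse [8].

**Lemma 2.1.** *The matrix $A$ is nonsingular if and only if $D\ne0$. In that case,*
$$(A^{-1})_{ij}=\rho^{-j}\phi_{\min(i,j)}\psi_{\max(i,j)}/D .$$

*Proof.* If $D=0$, then (2.4) shows that $(\phi_1,\dots,\phi_n)^T$ is a null vector. Otherwise, fix $j$ and put $y_i=\phi_{\min(i,j)}\psi_{\max(i,j)}$. The definitions of $\phi$ and $\psi$ give $(Ay)_i=0$ for $i\ne j$. The expressions for $D$ give $(Ay)_j=\rho^jD$. ∎

Set $f_j=|\phi_j|$, $g_j=|\psi_j|$, and
$$P_i=\sum_{j=1}^i\rho^{-j}f_j,\qquad Q_i=\sum_{j=i+1}^n\rho^{-j}g_j,\qquad 0\le i\le n.$$
The diagonal entry of a row can be counted in either sum, so
$$|D|S_i=g_iP_i+f_iQ_i=g_iP_{i-1}+f_iQ_{i-1}.\tag{2.5}$$
This splitting underlies Higham's method [4] and also appears at the end of [5, Section 3]. It gives $|D|S_1=Q_0$ and $|D|S_n=P_n$. Using the first form for $S_i$ and the second for $S_{i+1}$, we obtain
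$$|D|\nabla S_i=P_i\nabla g_i+Q_i\nabla f_i,\qquad1\le i<n.\tag{2.6}$$

We call $i$ a *peak* of a sequence $y$ if $y_{i-1}<y_i\ge y_{i+1}$. For $S$, this requires $2\le i\le n-1$. The smallest index at which $S$ is maximal is $1$, $n$, or a peak. It therefore suffices to locate the peaks of $S$.

We first describe $S$ on an interval without sign changes. Let $I=\{k,\dots,l\}\subseteq\{1,\dots,n\}$ be nonempty. Suppose that $u=\pm\phi$ and $v=\pm\psi$ are both nonnegative on $I$, and put
$$W=v_j\nabla u_j-u_j\nabla v_j=\pm D.$$
Define sequences $\widetilde P,\widetilde Q$ on $\mathbb Z$ by
$$\widetilde P_{k-1}=P_{k-1},\quad \widetilde P_i-\widetilde P_{i-1}=\rho^{-i}u_i,\qquad \widetilde Q_l=Q_l,\quad \widetilde Q_{i-1}-\widetilde Q_i=\rho^{-i}v_i,$$
and set
$$X_i=v_i\widetilde P_i+u_i\widetilde Q_i=v_i\widetilde P_{i-1}+u_i\widetilde Q_{i-1}.\tag{2.7}$$

**Lemma 2.2.** *With this notation, the following hold.*

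*(i) We have $X_i=|D|S_i$ on $I$, and every peak of $S$ in $I$ is a peak of $X$.*

*(ii) For all $i$, we have $\delta X_i=W-H_i$, where*
$$H_i=\kappa v_i+\lambda u_i,\qquad\kappa=\nabla u_{k-1}-\delta P_{k-1},\qquad\lambda=-\nabla v_l-\delta Q_l .$$

*(iii) If $\delta=0$, then $\nabla u$ and $\nabla v$ are constant, and for $i\ge k-1$,*
$$\nabla X_i=P_{k-1}\nabla v+Q_{k-1}\nabla u-W\sum_{j=k}^i\rho^{-j}.$$

*Proof.* Since $u=f$ and $v=g$ on $I$, we have $\widetilde P_i=P_i$ and $\widetilde Q_i=Q_i$ for $k-1\le i\le l$. Thus $X_i=|D|S_i$ on $I$. At the two neighbouring indices, when they belong to $\{1,\dots,n\}$, equations (2.5) and (2.7) give
$$X_{k-1}=v_{k-1}P_{k-1}+u_{k-1}Q_{k-1}\le|D|S_{k-1},$$
$$X_{l+1}=v_{l+1}P_l+u_{l+1}Q_l\le|D|S_{l+1}.$$
This proves (i).

By (2.1), $\delta\widetilde P_i=\nabla u_i-\kappa$ and $\delta\widetilde Q_i=-\nabla v_i-\lambda$. Substitution in (2.7) proves (ii).

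As in (2.6), we have $\nabla X_i=\widetilde P_i\nabla v_i+\widetilde Q_i\nabla u_i$. If $\delta=0$, then $\nabla u$ and $\nabla v$ are constant by (2.1). Hence $\nabla X_i-\nabla X_{i-1}=-\rho^{-i}W$, which proves (iii). ∎

For the rest of this section, let $b\ge1+\rho$, so that $r_1\ge1\ge r_2>0$. For $x<r_2$, put
$$z(x)=\frac{\ln\big((r_1-x)/(r_2-x)\big)}{\ln(r_1/r_2)}\quad\text{if }r_1\ne r_2,\qquad z(x)=\frac1{1-x}\quad\text{if }r_1=r_2=1.$$
Let $N(x)=\lceil z(x)\rceil$ if $x<r_2$ and $z(x)\le n-1$, and let $N(x)=0$ otherwise. Define
$$p=N(a),\quad q=n+1-N(c),\quad u=\begin{cases}\phi,&p=0,\\-\phi,&p>0,\end{cases}\quad v=\begin{cases}\psi,&q=n+1,\\-\psi,&q\le n.\end{cases}\tag{2.8}$$

**Lemma 2.3 (Signs).** *Let $b\ge1+\rho$. Then:*

*(i) $\nabla f_j$ and $\nabla g_j$ are nondecreasing in $j$;*

*(ii) for $1\le j\le n$, we have $u_j<0$ exactly when $j\le p$, and $v_j<0$ exactly when $j\ge q$;*

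*(iii) $\nabla f_j<0$ for $1\le j<p$, and $\nabla g_j>0$ for $q\le j<n$.*

*Proof.* Every solution of (2.1) satisfies
$$|y_{j+1}|+\rho|y_{j-1}|\ge b|y_j|\ge(1+\rho)|y_j|.$$
This is (i), a discrete form of Kato's inequality.

The explicit formulas show that $\phi_j>0$ for all $j\ge1$ when $a\ge r_2$. When $a<r_2$, they show that $\phi_j>0$ exactly if $j-1<z(a)$. Together with $\psi_{n+1-j}=\rho^{1-j}\phi_j(c)$, this proves (ii).

If $p>0$, then $\phi_1,\dots,\phi_p>0\ge\phi_{p+1}$. By (2.2), $\nabla f_j=\nabla\phi_j\le\nabla\phi_p<0$ for $1\le j<p$. In the same way, if $q\le n$, then $\nabla g_j=\nabla\psi_j\ge\nabla\psi_{q-1}>0$ for $q\le j<n$. ∎

The next lemma rules out a peak between a corner and the sign change that this corner produces.

**Lemma 2.4 (Localization).** *Let $b\ge1+\rho$ and let $A$ be nonsingular. Every peak $i$ of $S$ satisfies $p<i<q$.*

*Proof.* At a peak, $\nabla S_{i-1}>0\ge\nabla S_i$.

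Suppose that $i\le p$. Then $\nabla f_{i-1}<0$, so (2.6) forces $\nabla g_{i-1}>0$. By Lemma 2.3(i),
$$
\begin{aligned}
|D|\nabla S_i&\ge P_i\nabla g_{i-1}+Q_i\nabla f_{i-1}\\
&=|D|\nabla S_{i-1}+\rho^{-i}(f_i\nabla g_{i-1}-g_i\nabla f_{i-1})>0,
\end{aligned}
$$
a contradiction.

Suppose that $i\ge q$. Then $\nabla g_i>0$. Since $P_i>0$, equation (2.6) forces $\nabla f_i<0$. Hence
$$
\begin{aligned}
|D|\nabla S_{i-1}&\le P_{i-1}\nabla g_i+Q_{i-1}\nabla f_i\\
&=|D|\nabla S_i-\rho^{-i}(f_i\nabla g_i-g_i\nabla f_i)\le0,
\end{aligned}
$$
again a contradiction. ∎

## 3 Absolute rowsums and norms of the inverse matrix: $b>1+\rho$

Here $\delta>0$ and $r_1>1>r_2>0$. With $p,q,u,v$ as in (2.8), put $W=v_j\nabla u_j-u_j\nabla v_j$ and
$$\kappa=2\nabla u_p-\nabla u_0,\qquad\lambda=\nabla v_n-2\nabla v_{q-1},\qquad H_i=\kappa v_i+\lambda u_i.\tag{3.1}$$
Since $H$ solves (2.1), we have $H_i=\mu_1r_1^i+\mu_2r_2^i$, where
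$$\mu_1=\frac{H_1-r_2H_0}{r_1-r_2},\qquad\mu_2=\frac{r_1H_0-H_1}{r_1-r_2}.$$

### 3.1 Absolute rowsums of the inverse

**Lemma 3.1.** *Let $b>1+\rho$ and let $A$ be nonsingular. Then*
$$S_1=\frac{-\nabla v_0-\lambda}{\delta|D|},\qquad S_n=\frac{\nabla u_n-\kappa}{\delta|D|},\qquad S_i=\frac{W-H_i}{\delta|D|}\quad(p<i<q).$$
*The sequence $S$ has at most one peak. If it has one, then $\mu_1,\mu_2>0$ and the peak is*
$$m=\left\lceil\frac1{\ln(r_1/r_2)}\,\ln\frac{\mu_2(1-r_2)}{\mu_1(r_1-1)}\right\rceil.\tag{3.2}$$

*Proof.* By (2.2) and Lemma 2.3(ii),
$$\delta P_p=\nabla u_0-\nabla u_p,\qquad\delta(P_n-P_p)=\nabla u_n-\nabla u_p,$$
$$\delta Q_{q-1}=\nabla v_{q-1}-\nabla v_n,\qquad\delta(Q_0-Q_{q-1})=\nabla v_{q-1}-\nabla v_0.$$
Adding the identities in each line gives $S_n$ and $S_1$.

If $I=\{p+1,\dots,q-1\}$ is empty, there is no peak by Lemma 2.4. Otherwise Lemma 2.2 applies to $I$, and the identities above show that its constants $\kappa,\lambda$ are those of (3.1). This gives the formula for $S_i$.

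By Lemmas 2.4 and 2.2, a peak $i$ of $S$ satisfies $H_{i-1}>H_i\le H_{i+1}$. Now
$$H_{j+1}-H_j=r_2^{\,j}\left[\mu_1(r_1-1)(r_1/r_2)^j-\mu_2(1-r_2)\right].$$
The bracket must be negative at $j=i-1$ and nonnegative at $j=i$. This forces $\mu_1>0$, then $\mu_2>0$, and finally $i=m$. ∎

### 3.2 Norms of the inverse matrix

**Theorem 3.2 (Exact norm).** *Let $\rho>0$, $b>1+\rho$ and $a,c\in\mathbb R$ be such that $A$ is nonsingular. Then*
$$\|A^{-1}\|_\infty=\frac{\max\{-\nabla v_0-\lambda,\ \ \nabla u_n-\kappa,\ \ W-H_m\}}{(b-1-\rho)\,|D|},$$
*where $m$ is given by (3.2), and the third term is included only when $\mu_1,\mu_2>0$ and $p<m<q$.*

*Proof.* By Lemma 3.1, each included term, divided by $\delta|D|$, is an absolute rowsum. By Lemmas 2.4 and 3.1, the rows represented include $1$, $n$ and every peak of $S$. ∎

The formula requires a number of elementary function evaluations and roundings that does not depend on $n$. For the matrix studied in [5], the side conditions disappear. As in that paper, let $\gamma_j=r_1^j-r_2^j$ and $\beta=\tilde b-b$. Then
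$$\phi_j=\frac{\gamma_j+\beta\gamma_{j-1}}{\gamma_1},\qquad D=\tilde b\phi_n-\phi_{n-1}.$$

**Theorem 3.3 (Equal corners).** *Let $b>2$ and $\tilde b\in\mathbb R$ be such that $\widetilde T_n$ is nonsingular. Put*
$$p=N(\tilde b),\qquad m=\lceil n/2\rceil,\qquad K=2(\phi_{p+1}-\phi_p)-(1+\beta).$$
*Then*
$$\|\widetilde T_n^{-1}\|_\infty=\frac{\max\{\,|\phi_{n+1}-\phi_n-K|,\ \ D-K(\phi_m+\phi_{n+1-m})\,\}}{(b-2)\,|D|}.$$

*Proof.* Here $q=n+1-p$, $v_j=u_{n+1-j}$, $\lambda=\kappa$ and $W=D$. Write $u=\varepsilon\phi$ with $\varepsilon=\pm1$. Since $\phi_1-\phi_0=1+\beta$, we have $\kappa=\varepsilon K$. The first term of the maximum is therefore $\delta|D|S_1=\delta|D|S_n$, and the second is $W-H_m$.

The symmetry $H_{n+1-i}=H_i$ gives $\mu_2=\mu_1r_1^{n+1}$. Also $(1-r_2)/(r_1-1)=1/r_1$. Thus (3.2), when defined, equals $\lceil n/2\rceil$. It remains to check that the second term may always be included, for which it suffices to show $W-H_m\le\delta|D|S_m$.

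If $p<m$, then $m<q$, and equality holds by Lemma 3.1. Let $p\ge m$. The definition of $W$ gives
$$W-H_m=u_{n+1-m}(\nabla u_m-\kappa)+u_m(\nabla u_{n-m}-\kappa).$$
By (2.2), $\nabla u_i-\kappa=\delta(2P_p-P_i)>0$ for $0\le i\le p$. If $n+1-m\le p$, both summands are therefore negative. Otherwise $n=2m$ and $p=m$, so that $Q_m=P_m$ and
$$W-H_m=\delta(u_{m+1}+u_m)P_m\le\delta(g_mP_m+f_mQ_m)=\delta|D|S_m.\qquad∎$$

For large matrices, the contributions of the Toeplitz part and of the two corners separate.

**Theorem 3.4 (Limit).** *Fix $\rho>0$, $b>1+\rho$ and real $a,c\ne r_2$. Then $A$ is nonsingular for all large $n$, and*
$$\lim_{n\to\infty}\|A^{-1}\|_\infty=\max\left\{\frac1{b-1-\rho},\ \frac{r_1}{(r_1-1)|a-r_2|},\ \frac1{(1-r_2)|c-r_2|}\right\}.$$

*Proof.* By (2.3), both $\phi_jr_1^{-j}$ and $\psi_{n-j}r_2^{\,j}$ are independent of $n$ and have nonzero limits as $j\to\infty$. Since $\rho=r_1r_2$, equation (2.4) shows that $D\ne0$ for large $n$. By dominated convergence,
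$$S_1=\frac{\sum_{j=1}^n\rho^{1-j}|\psi_j|}{|a\psi_1-\psi_2|}\to\frac{\sum_{t\ge0}r_1^{-t}}{|a-r_2|},\qquad S_n=\frac{\sum_{j=1}^n\rho^{n-j}|\phi_j|}{|c\phi_n-\rho\phi_{n-1}|}\to\frac{\sum_{t\ge0}r_2^{\,t}}{|c-r_2|}.$$
When the third term of Theorem 3.2 is present, $H_m>0$. Hence
$$\max\{S_1,S_n\}\le\|A^{-1}\|_\infty\le\max\{S_1,S_n,1/\delta\}.$$
Finally, the vector $y_j=\min(j-1,n-j)$ satisfies $\|Ay\|_\infty\le\delta\|y\|_\infty+1+\rho$. Since $\|y\|_\infty\to\infty$, we get $\liminf\|A^{-1}\|_\infty\ge1/\delta$. ∎

## 4 Absolute rowsums and norms of the inverse matrix: $b=1+\rho$

We keep $p,q,u,v$ from (2.8). Now $\nabla u$ and $\nabla v$ are constants, and $W=v_j\nabla u-u_j\nabla v$. Let $\sigma_i=\sum_{j=1}^i\rho^{-j}$, so that $\sigma_i=i$ for $\rho=1$ and $\sigma_i=(1-\rho^{-i})/(\rho-1)$ otherwise.

A solution of (2.1) is affine in $j$ if $\rho=1$, and has the form $y_j=\xi+\eta\rho^j$ if $\rho\neq1$. Hence
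$$\Sigma_i(y):=\sum_{j=1}^i\rho^{-j}y_j=\begin{cases}i(y_1+y_i)/2,&\rho=1,\\ \xi\sigma_i+\eta i,&\rho\ne1.\end{cases}$$
By Lemma 2.3(ii),
$$
\begin{aligned}
P_i&=\Sigma_i(u)-2\Sigma_{\min(i,p)}(u),\\
Q_i&=2\Sigma_{\max(i,q-1)}(v)-\Sigma_i(v)-\Sigma_n(v).
\end{aligned}\tag{4.1}
$$

**Theorem 4.1 (Exact norm).** *Let $\rho>0$, $b=1+\rho$ and $a,c\in\mathbb R$ be such that $A$ is nonsingular. Put $\tau=\sigma_p+(P_p\nabla v+Q_p\nabla u)/W$. Then*
$$\|A^{-1}\|_\infty=\frac{\max\{Q_0,\ P_n,\ v_mP_m+u_mQ_m\}}{|D|}.$$
*The third term is included only when $W>0$ and $\sigma_p<\tau\le\sigma_{q-1}$, in which case*
$$m=\lceil\tau\rceil\quad(\rho=1),\qquad m=\left\lceil-\frac{\ln(1-(\rho-1)\tau)}{\ln\rho}\right\rceil\quad(\rho\ne1).$$

*Proof.* Under the stated conditions, $m$ is the integer with $\sigma_{m-1}<\tau\le\sigma_m$. Thus $p<m<q$, and the third term equals $|D|S_m$.

Conversely, let $i$ be a peak of $S$. By Lemma 2.4, $p<i<q$. Lemma 2.2, applied to $\{p+1,\dots,q-1\}$, gives $\nabla X_j=W(\tau-\sigma_j)$ for $j\ge p$, and $\nabla X_{i-1}>0\ge\nabla X_i$. Hence $W>0$ and $\sigma_{i-1}<\tau\le\sigma_i$. The conditions therefore hold, and $i=m$. ∎

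For equal corners, one equality replaces the five-branch bound of [6, Theorem 3.4].

**Theorem 4.2 (Equal corners).** *Let $b=2$ and $\tilde b\in\mathbb R$ be such that $\widetilde T_n$ is nonsingular. Put*
$$\zeta=\frac{2-\tilde b}{1-\tilde b},\qquad p=\begin{cases}\lceil\zeta\rceil-1,&1<\zeta\le n,\\0,&\text{otherwise},\end{cases}\qquad E=p(2\zeta-p-1).$$
*Then*
$$\|\widetilde T_n^{-1}\|_\infty=\max\left\{|\zeta-1|\left|\frac n2+\frac E{n+1-2\zeta}\right|,\ \ \frac12\left\lfloor\frac{(n+1)^2}4\right\rfloor-\frac{n\zeta}2+E\right\},$$
*where the second term is included only when $\zeta\le\lceil n/2\rceil$.*

*Proof.* Nonsingularity excludes $\tilde b=1$, and the stated $p$ equals $N(\tilde b)$. We have $u_j=\omega(j-\zeta)$ with $|\omega|=1/|\zeta-1|$. Also $v_j=u_{n+1-j}$ and $W=D=\omega^2(n+1-2\zeta)$. By (4.1),
$$P_i=\omega\left(\tfrac12i(i+1-2\zeta)+E\right),\qquad p\le i\le n.\tag{4.2}$$
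Thus $S_1=S_n=P_n/|D|$ is the first term.

If $\zeta>\lceil n/2\rceil$, then either $I=\{p+1,\dots,n-p\}$ is empty or $W<0$. In both cases there is no peak.

If $\zeta\le\lceil n/2\rceil$, then $D>0$ and $\lceil n/2\rceil\in I$. In Lemma 2.2, $\widetilde P_i$ is the polynomial in (4.2), and $\widetilde Q_i=\widetilde P_{n-i}$. Expanding (2.7) gives
$$X_i=D\left(\tfrac12i(n+1-i)-\tfrac12n\zeta+E\right).$$
The only peak of $X$ is $i=\lceil n/2\rceil$, which gives the second term. ∎

## 5 Absolute rowsums and norms of the inverse matrix: $0\le b<1+\rho$

### 5.1 The exact norm

Every nonzero solution of (2.1) extends to a function of a real variable:
$$y(t)=\begin{cases}\xi r_1^t+\eta r_2^t,&b>2\sqrt\rho,\\(\xi+\eta t)r_1^t,&b=2\sqrt\rho,\\ \xi\rho^{t/2}\sin(t\theta+\eta),&b=2\sqrt\rho\cos\theta,\quad0<\theta\le\pi/2.\end{cases}$$
Its zeros are simple and explicit. In the first two cases there is at most one, namely $\ln(-\eta/\xi)/\ln(r_1/r_2)$ or $-\xi/\eta$, when defined. In the third case the zeros form the progression $(\pi\mathbb Z-\eta)/\theta$.

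Cut $[1,n]$ at the zeros of $\phi(t)\psi(t)$ in $(1,n)$, assigning each cut point to the piece on its right. This partitions $\{1,\dots,n\}$ into $\nu$ nonempty intervals, where
$$\nu\le3\quad\text{if }b\ge2\sqrt\rho,\qquad\nu\le3+\frac{2(n-1)\theta}{\pi}\quad\text{if }b<2\sqrt\rho.\tag{5.1}$$
Lemma 2.2 applies to each such interval $I=\{k,\dots,l\}$. We mark the resulting quantities with a superscript $I$. By (2.2),
$$P_l-P_{k-1}=\frac{\nabla u^I_l-\nabla u^I_{k-1}}{\delta},\qquad Q_{k-1}-Q_l=\frac{\nabla v^I_l-\nabla v^I_{k-1}}{\delta}.$$
Starting from $P_0=Q_n=0$, these identities give $P_n$, $Q_0$ and the coefficients of all the $H^I$ in $O(\nu)$ evaluations.

Call $m\in I$ a *candidate* if $m=\lceil t\rceil$, where $t$ is a zero at which $H^I(t+1)-H^I(t)$ passes from positive to negative values.

**Theorem 5.1 (Exact norm).** *Let $\rho>0$, $0\le b<1+\rho$ and $a,c\in\mathbb R$ be such that $A$ is nonsingular. Each of the $\nu$ intervals contains at most one candidate $m_I$, and*
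$$\|A^{-1}\|_\infty=\frac1{|D|}\max\left\{Q_0,\ P_n,\ \max_I\frac{H^I_{m_I}-W^I}{1+\rho-b}\right\},$$
*where intervals without a candidate are omitted.*

*Proof.* The difference $y_j=H^I_{j+1}-H^I_j$ solves (2.1). Since $\delta<0$, Lemma 2.2 shows that a peak $i\in I$ of $S$ satisfies $y_{i-1}>0\ge y_i$. It is therefore a candidate. The same lemma evaluates the absolute rowsum at each candidate, which proves the formula.

For $b\ge2\sqrt\rho$, the function $y(t)$ changes sign at most once, so there is at most one candidate. For $b<2\sqrt\rho$, its descending zeros are $2\pi/\theta$ apart. Two candidates would then differ by more than $2\pi/\theta-1>\pi/\theta$, whereas $l-k\le\pi/\theta$. ∎

In particular, the number of terms stays bounded when $n\theta$ does. This is the case when a fixed Helmholtz equation is discretized on finer and finer grids.

### 5.2 Bounds and asymptotics for symmetric matrices

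When $n\theta$ is large, shorter expressions are useful. Let $\rho=1$ and $b=2\cos\theta$ with $0<\theta\le\pi/2$. Define $\alpha,\alpha'\in(0,\pi)$ and $\Theta$ by
$$\cot\alpha=\frac{a-\cos\theta}{\sin\theta},\qquad\cot\alpha'=\frac{c-\cos\theta}{\sin\theta},\qquad\Theta=(n-1)\theta+\alpha+\alpha'.$$
Then
$$\phi_j=\frac{\sin((j-1)\theta+\alpha)}{\sin\alpha},\quad\psi_j=\frac{\sin((n-j)\theta+\alpha')}{\sin\alpha'},\quad D=\frac{\sin\theta\sin\Theta}{\sin\alpha\sin\alpha'}.\tag{5.2}$$

Below, $k/d$ denotes a reduced fraction with $d\ge2$. Let $\langle x\rangle$ be the distance from $x$ to $(\pi/d)\mathbb Z$, and put
$$M(x)=\cos\langle x-\pi/2\rangle,\qquad\overline M(x)=\frac{\cos\left(\frac\pi{2d}-\langle x\rangle\right)}{d\sin\frac\pi{2d}}.$$
The following lemma is proved in Appendix A.

**Lemma 5.2.** *Let $y_j=|\sin(j\theta+x)|$, and let each sum below run over any $t$ consecutive integers.*

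*(i) We have $|\sum y_j^2-t/2|\le1/(2\sin\theta)$. Any $\lceil\pi/\theta\rceil$ consecutive terms include one that is at least $1/\sqrt2$.*

*(ii) If $|\theta/\pi-k/d|\le d^{-2}$, then $|\sum y_j-2t/\pi|\le2t/d+2d/\pi$. Any $d$ consecutive terms then include one that is at least $1-2/d$.*

*(iii) If $\theta=\pi k/d$, then $y$ has period $d$, maximum $M(x)$ and mean $\overline M(x)$. Moreover,*
$$\left|\sum y_j-t\overline M(x)\right|\le d,\qquad\overline M(x)\le1/\sqrt2,\qquad M(x)\overline M(x)\ge1/2.$$

**Theorem 5.3.** *Let $\rho=1$, $b=2\cos\theta$ with $0<\theta\le\pi/2$, and $a,c\in\mathbb R$ be such that $A$ is nonsingular. Put $\Lambda=\sin\theta\,|\sin\Theta|\,\|A^{-1}\|_\infty$.*

*(i) We have*
$$\frac1{2\sqrt2}\left(n-\frac5{\sin\theta}\right)\le\Lambda\le\frac1{\sqrt2}\left(n+\frac1{\sin\theta}\right).$$

*(ii) If $|\theta/\pi-k/d|\le d^{-2}$, then $|\Lambda-2n/\pi|\le2d+4n/d$. In particular, for fixed $\theta$ with $\theta/\pi$ irrational,*
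$$\|A^{-1}\|_\infty=\frac{2n\,(1+o(1))}{\pi\sin\theta\,|\sin\Theta|}\qquad(n\to\infty),$$
*uniformly in $a$ and $c$.*

*(iii) If $\theta=\pi k/d$, then $|\Lambda-Ln|\le2d$, where*
$$L=\max\{M(\alpha)\overline M(\alpha'),\ M(\alpha')\overline M(\alpha)\}\in[1/2,\,1/\sqrt2].$$

*Proof.* Put $F_j=f_j\sin\alpha$ and $G_j=g_j\sin\alpha'$. Both lie in $[0,1]$, and Lemma 5.2 applies to them after a shift or reflection of the index. By (2.5) and (5.2), $\Lambda=\max_i\Lambda_i$, where
$$\Lambda_i=G_i\sum_{j=1}^{i-1}F_j+F_i\sum_{j=i}^nG_j.$$

For (i), the Cauchy–Schwarz inequality gives
$$\Lambda_i^2\le n\Big(\sum_{j<i}F_j^2+\sum_{j\ge i}G_j^2\Big)\le n\Big(\frac n2+\frac1{\sin\theta}\Big)\le\frac12\Big(n+\frac1{\sin\theta}\Big)^2.$$
For the lower bound we may assume $n>5/\sin\theta$, so that $\lceil\pi/\theta\rceil\le n$. Choose $i\le\lceil\pi/\theta\rceil$ with $F_i\ge1/\sqrt2$. Then
$$\Lambda_i\ge\frac1{\sqrt2}\sum_{j\ge i}G_j^2\ge\frac1{2\sqrt2}\Big(n-\frac\pi\theta-\frac1{\sin\theta}\Big),$$
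and the bound follows from $\theta\ge\sin\theta$.

For (ii), Lemma 5.2(ii) gives $\Lambda_i\le2n/\pi+2n/d+4d/\pi$ for every $i$. The lower bound is trivial if $d>n$. Otherwise, choose $i\le d$ with $F_i\ge1-2/d$. Then
$$\Lambda_i\ge\sum_{j\ge i}G_j-\frac{2n}d\ge\frac{2n}\pi-\frac{4d}\pi-\frac{4n}d.$$
If $\theta/\pi$ is irrational, Dirichlet's theorem supplies arbitrarily large admissible $d$. Letting first $n$ and then $d$ tend to infinity proves the asymptotic formula.

For (iii), Lemma 5.2(iii) gives
$$\Lambda_i\le(i-1)M(\alpha')\overline M(\alpha)+(n-i+1)M(\alpha)\overline M(\alpha')+2d\le Ln+2d.$$
For the lower bound we may again assume $d\le n$. Choosing $i\le d$ with $F_i=M(\alpha)$ gives $\Lambda\ge nM(\alpha)\overline M(\alpha')-2d$. Reversing the order of the rows and columns interchanges $\alpha$ and $\alpha'$, so $\Lambda\ge Ln-2d$. Finally, $L\le1/\sqrt2$ and
$$L^2\ge M(\alpha)\overline M(\alpha)M(\alpha')\overline M(\alpha')\ge1/4.\qquad∎$$

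For $b=a=0$ and $c=1$, the matrix is nonsingular for every $n$, and $L=1/\sqrt2$. The leading constant of the upper bound in (i) is therefore best possible.

## 6 Absolute rowsums and norms of the inverse matrix: $b<0$

We use the sign change of [5, Section 4]. Let $A_+$ be the matrix (1.1) with $(a,b,c)$ replaced by $(-a,-b,-c)$.

**Lemma 6.1.** *The matrix $A$ is nonsingular if and only if $A_+$ is. In that case, $A^{-1}$ and $A_+^{-1}$ have the same absolute rowsums.*

*Proof.* With $J=\operatorname{diag}(1,-1,1,\dots)$, we have $A=-JA_+J$. ∎

Thus the results of Sections 3–5, applied to $A_+$, cover every $b<0$.

## 7 Numerical examples

For $b>2$ and $\tilde b<1$, the bound of [5, Theorem 3.10] is
$$U_n=\frac1{b-2}\left[1-\frac{2\gamma_{(n+1)/2}}{\gamma_{n+1}}+\frac{|\beta|(\gamma_n+\gamma_1)(\gamma_{n+1}-\gamma_n-\gamma_1)+\beta^2\gamma_{n-1}\gamma_{n+1}}{\gamma_1\gamma_{n+1}|D|}\right].$$
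Here we have used $(\gamma_{n+1}+\beta\gamma_n)^2-\beta^2\gamma_1^2=\gamma_1\gamma_{n+1}D$. Table 1 compares it with the exact values from Theorem 3.3. The last line uses [5, Theorem 3.9].

**Table 1.** Exact norms and earlier bounds for $n=9$ and $b=3$.

| $\tilde b$ | $p$ | maximal rows | exact norm | bound of [5] |
|---|---|---|---|---|
| $-4$ | 1 | 5 | $99/103\approx0.961$ | $4.13$ |
| $-1$ | 1 | 1, 9 | $2206/1885\approx1.170$ | $12.75$ |
| $0$ | 1 | 1, 9 | $305/72\approx4.236$ | $95.95$ |
| $3/8$ | 3 | 1, 9 | $800/3\approx266.7$ | $2.35\times10^5$ |
| $1/2$ | 0 | 1, 9 | $152/11\approx13.82$ | $740.0$ |
| $1$ | 0 | 1, 9 | $76/29\approx2.621$ | $4$ |

The gap can be exponential in $n$. Take any $b>2$ and $\tilde b=r_2$. Then $\phi_j=r_2^{j-1}$, $\beta=-r_1$ and $D=-\gamma_1r_2^{n-1}\ne0$. Since $\kappa=\lambda=1-r_1<0$, we have $H_i<0$, so there is no peak. Therefore
$$\|\widetilde T_n^{-1}\|_\infty=\frac{1-r_2^n}{(1-r_2)|D|}.$$
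Keep only the $\beta^2$ term of $U_n$, and use $\gamma_{n-1}/\gamma_1\ge r_1^{n-2}$ and $b-2=(r_1-1)(1-r_2)$. This gives
$$\frac{U_n}{\|\widetilde T_n^{-1}\|_\infty}>\frac{r_1^{\,n}}{r_1-1}.$$

For $b=2$, $n=9$ and $\tilde b=2/3$, Theorem 4.2 gives the norm $63/2$, while the bound of [6] is $36$.

With unequal corners, the maximal row need not be a boundary row or the middle row. Let $\rho=1$, $b=c=2$, $a=1/2$ and $n=19$. Theorem 4.1 gives $p=2$, $q=20$, $\tau=184/17$ and $m=11$, with
$$S_1=\frac{380}{17},\qquad S_{19}=\frac{139}{17},\qquad\|A^{-1}\|_\infty=S_{11}=\frac{639}{17}.$$

## 8 Conclusion

We have determined $\|A^{-1}\|_\infty$ for every nonsingular real matrix (1.1) with $\rho>0$. If the Toeplitz part is diagonally dominant, three explicit rows suffice, and the norm bounds of [5, 6] are replaced by equalities. Otherwise at most $\nu+2$ rows suffice, with $\nu$ bounded by (5.1). For symmetric matrices with $|b|<2$, Theorem 5.3 also gives the asymptotic size of the norm. Complex entries and off-diagonals of opposite signs are not covered.

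## A Proof of Lemma 5.2

For (i), write $y_j^2=\frac12-\frac12\cos(2j\theta+2x)$. By the geometric series formula, a sum of consecutive cosines of this form has absolute value at most $1/\sin\theta$. This gives the first assertion.

Next, the intervals of length $\theta$ centred at $\lceil\pi/\theta\rceil$ consecutive points $j\theta+x$ cover an interval of length $\pi$. One of these points is thus within $\theta/2$ of $\pi/2+\pi\mathbb Z$. At that point, $y_j\ge\cos(\theta/2)\ge1/\sqrt2$.

For (ii), we use the standard argument for the Denjoy–Koksma inequality [3]. Write $\theta=\pi k/d+\eta$ with $|\eta|\le\pi/d^2$. A block of $d$ consecutive arguments has the form
$$x'+\pi jk/d+j\eta,\qquad0\le j<d.$$
The numbers $jk$ run through all residues modulo $d$. The displacements $j\eta$ have a common sign and are smaller than $\pi/d$ in absolute value. Hence $\mathbb R/\pi\mathbb Z$ can be divided into $d$ half-open arcs of length $\pi/d$, each containing exactly one of these points.

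The value of $|\sin|$ at each point differs from its mean over the arc by at most its variation on that arc. The total variation is $2$, so the sum over the block differs from $2d/\pi$ by at most $2$. A sum of $t$ consecutive terms consists of at most $t/d$ blocks and fewer than $d$ further terms, each within $2/\pi$ of $2/\pi$. This proves the estimate. The point in the arc containing $\pi/2$ has $y_j\ge\cos(\pi/d)\ge1-2/d$.

For (iii), the arguments run periodically through $x+(\pi/d)\mathbb Z$ modulo $\pi$, so the maximum is $M(x)$. The mean is $\overline M(x)$ because
$$\sum_{j=0}^{d-1}\sin\left(x_0+\frac{j\pi}d\right)=\frac{\cos\left(x_0-\frac\pi{2d}\right)}{\sin\frac\pi{2d}},\qquad0\le x_0\le\frac\pi d.$$
Removing complete periods from a sum leaves fewer than $d$ terms in $[0,1]$, which gives the error bound $d$. Finally, the mean of $y_j^2$ is $1/2$ by (i). Therefore $\overline M(x)^2\le1/2\le M(x)\overline M(x)$. ∎
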